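\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dK}{d_{\mathrm{K}}}

\begin{document}

\title{The Optimal Heavy Traffic Rate for the Single Server Queue\\ with Rapidly Mixing Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Kingman's exponential approximation of the stationary waiting time allows dependent input, but sharp error bounds have relied on independence or on a Markov structure. We consider any stationary input with positive asymptotic variance, a finite moment of order $p>3$, and strong mixing coefficients that decay at a sufficiently fast polynomial rate, depending on $p$. We prove that the error is $O(1-\rho)$ in the Wasserstein and Kolmogorov metrics, and that every such input attains this order in the Kolmogorov metric. We also find the constant term in the mean waiting time and, under a non-lattice condition, Siegmund's correction to its distribution. Both error bounds can fail when $p=3$, even under geometric mixing.
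\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60K25; Secondary 60F05; 60G10; 90B22

\section{Introduction}

As the load $\rho$ of a first-come first-served single server queue increases to one, its rescaled stationary waiting time becomes exponential. Kingman proved this for independent input in \cite{k61} and for dependent stationary input in \cite{k62}; see also Szczotka \cite{sz}. The second result matters in practice, because traffic that has been merged, modulated or passed through other queues is correlated \cite{fsw,wy}. This paper determines how accurate the approximation is for such input.

For independent input the answer is well understood. K\"ollerstr\"om \cite{ko} and Siegmund \cite{si} found the first correction to the exponential law, and Blanchet and Glynn \cite{bg} gave complete expansions. Gaunt and Walton \cite{gw} applied Stein's method \cite{st} in two forms, a comparison of generators and the equilibrium coupling of Pek\"oz and R\"ollin \cite{pr}. They obtained a Wasserstein bound of optimal order $1-\rho$ for the M/G/1 queue with finite third moment, and a bound in terms of ladder heights for renewal arrivals. Braverman and Scully \cite{bs} extended the generator approach to renewal arrivals, and Chatterjee, Maguluri and Mukherjee \cite{cmm} used Stein's method for higher order M/G/1 approximations.

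For dependent input, the closest results that we know are the corrected diffusion approximations of Asmussen \cite{as89} and Fuh \cite{fuh} for Markov additive processes. Without a Markov structure there is no generator, and the ladder heights do not give a geometric convolution. Strong approximation \cite{gl} still applies, but it loses at least a logarithm even for non-Gaussian IID input. Logarithms are also the usual cost of assuming only strong mixing, as in Tikhomirov's bound \cite{ti} for the central limit theorem. We show that for the stationary queue nothing need be lost.

Let $U_k$ be the service time of customer $k-1$ minus the time between the arrivals of customers $k-1$ and $k$. Suppose that $(U_k)_{k\in\mathbb Z}$ is strictly stationary with mean $-\eps<0$. Thus $\eps$ is $1-\rho$ times the mean inter-arrival time. Put $X_k=U_k+\eps$, $\F_k=\sigma(X_j:j\le k)$ and $\G_k=\sigma(X_j:j\ge k)$, and define
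\[
\alpha(m)=\sup_{A\in\F_0,\,B\in\G_m}|\P(A\cap B)-\P(A)\P(B)|,\quad
\sigma^2=\sum_{k\in\mathbb Z}\E[X_0X_k],\quad
\kappa=\sum_{j,k\in\mathbb Z}\E[X_0X_jX_k].
\]
Our assumption is that
\begin{equation}\label{A}
\E|X_0|^p\le K,\qquad \alpha(m)\le Km^{-a}\quad(m\ge1),\qquad \sigma^2\ge 1/K .
\end{equation}
Let $W$ be the stationary waiting time, $\widetilde W=2\eps W/\sigma^2$ and $Z\sim\mathrm{Exp}(1)$. The Wasserstein and Kolmogorov distances $\dW$ and $\dK$ are the $L^1$ and $L^\infty$ distances between distribution functions.

\begin{theorem}\label{thm1}
For each $p>3$ there is a finite $a=a(p)$ with the following property. For each $K$ there are $c,C,\eps_0>0$, depending only on $p$ and $K$, such that \eqref{A} and $0<\eps\le\eps_0$ imply
\begin{equation}\label{mainW}
\dW(\cL(\widetilde W),\cL(Z))\le C\eps
\end{equation}
and
\begin{equation}\label{mainK}
c\eps\le\P(W=0)\le \dK(\cL(\widetilde W),\cL(Z))\le C\eps .
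\end{equation}
\end{theorem}

The mixing assumption holds, for instance, for functions of a stationary geometrically ergodic Markov chain on any state space. Arrivals and services may depend on each other, and no smoothness is required. As the constants are uniform, the law of $(X_k)$ may change with the load. The order in \eqref{mainW} is attained by every IID input satisfying \eqref{A}. Indeed, the idle time $I$ between successive services then satisfies $2\eps\E[W]=\sigma^2+\eps^2-\E[I^2]$, while $\E[I^2]\ge\eps^2/\P(W=0)\ge\eps/C$.

The next theorem identifies the leading error. Its last part uses the coefficients
\[
\alpha_t(m)=\sup\big|\E[F\,\ee^{\ii t(X_1+\dots+X_m)}\,G]\big|,
\]
where $F$ and $G$ range over complex variables of modulus at most one, measurable with respect to $\F_0$ and $\G_{m+1}$ respectively. We call the input \emph{non-lattice} if $\alpha_t(m)\to0$ as $m\to\infty$ for every $t\ne0$. For IID input this is the usual notion. It also holds whenever the service times are IID, non-lattice and independent of the arrivals.

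\begin{theorem}\label{thm2}
Fix a centred stationary sequence $(X_k)$ satisfying \eqref{A} with $p>3$ and $a=a(p)$, and let $U_k=X_k-\eps$. The following hold with $c,C,\eps_0>0$ depending only on $p$ and $K$.

(i) There is a non-decreasing function $V$ on $(0,\infty)$ such that $\frac{\sigma^2}{2\eps}\P(W\le x)\to V(x)$, as $\eps\to0$, at its continuity points. Moreover $|V(x)-x|\le C$, and the following limit exists:
\begin{equation}\label{beta}
\beta=\lim_{x\to\infty}\frac1x\int_x^{2x}(V(y)-y)\dd y .
\end{equation}

(ii) For $0<\eps\le\eps_0$,
\[
\bigg|\E[W]-\bigg(\frac{\sigma^2}{2\eps}+\frac{\kappa}{3\sigma^2}-\beta\bigg)\bigg|\le C\eps^{c}.
\]

(iii) If the input is non-lattice then, for every $y>0$, as $\eps\to0$,
\[
\P(\widetilde W>y)=\ee^{-y}\bigg(1+\frac{2\eps}{\sigma^2}\Big(\frac{\kappa y}{3\sigma^2}-\beta\Big)\bigg)+o(\eps).
\]
\end{theorem}

For IID input, $V$ is proportional to the renewal function of the ladder height $Y_1$ of the centred walk, and $\beta$ is Siegmund's constant $\E[Y_1^2]/(2\E[Y_1])$. So these two objects survive when the renewal structure that normally defines them is absent.

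Three moments suffice in \cite{gw}. With dependence they do not, and the required mixing rate must grow as $p$ decreases to $3$.

\begin{theorem}\label{thm3}
In each of the following cases there is a centred stationary sequence $(X_k)$ with $\E|X_0|^p<\infty$ and $0<\sigma^2<\infty$ for which both $\eps^{-1}\dW(\cL(\widetilde W),\cL(Z))$ and $\eps^{-1}\dK(\cL(\widetilde W),\cL(Z))$ tend to infinity as $\eps\to0$:

(i) $p=3$, and $\alpha(m)$ decays geometrically;

(ii) $p>3$, and $\alpha(m)=O(m^{-a})$ for a given $a<2p/(p-3)$.
\end{theorem}

Our proof gives $a(p)=2.8\cdot10^8/\min(p-3,1)^2$. We have not tried to reduce this, and we do not know whether every $a>2p/(p-3)$ suffices. Unlike \cite{gw}, we do not give numerical values of $C$.

The proof has three parts. First, a comparison of generators shows that a smoothed version of $W$ nearly coincides with its equilibrium transform away from the origin. This makes its tail exponential, up to an unknown prefactor. Secondly, we remove the smoothing by averaging over consecutive customers, which leaves the law of $W$ unchanged and produces cancellation. Thirdly, we show that $\eps^{-1}\P(W\le x)$ hardly changes near the origin when $\eps$ is halved. This controls the prefactor. It also lets us study a small level $x$ in a more lightly loaded queue, for which $x$ is no longer small.

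Section \ref{sec2} collects properties of the queue and its input. Section \ref{sec3} applies Stein's method. Sections \ref{sec4} and \ref{sec5} treat the waiting time distribution away from and near the origin, and the latter completes the proofs of Theorems \ref{thm1} and \ref{thm2}. Theorem \ref{thm3} is proved in Section \ref{sec6}.

\section{Properties of the G/G/1 queue with mixing input}\label{sec2}

We may suppose that $p=3+\gamma$ with $0<\gamma\le1$. Until the end of Section \ref{sec5} we take
\[
\delta=\frac{\gamma}{140000},\qquad a=\frac{2000}{\gamma\delta},\qquad n=\lceil\eps^{-\delta}\rceil,\qquad r=n^{70/\gamma}.
\]
Then $r$ is of order $\eps^{-1/2000}$, and $\alpha(n)^{\gamma/24}\le C\eps^{80}$. Customers $n$ apart are thus effectively independent, and $r$ will be the smoothing scale. Constants $c,C$, and those implied by $O(\cdot)$, depend only on $p$ and $K$ unless stated otherwise, and $\eps$ is assumed smaller than such a constant. By \eqref{dav} below $\sigma^2\le C$. After changing the unit of time and the value of $K$, we may therefore assume that $\sigma^2=2$, so that $\widetilde W=\eps W$.

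Write $S_m=X_1+\dots+X_m$, $T_m=S_m-\eps m$ and $S'_m=X_0+\dots+X_{1-m}$. By Loynes' construction \cite{lo}, the stationary solution of $W_k=(W_{k-1}+U_k)^+$ satisfies
\begin{equation}\label{lind}
W_0=\sup_{m\ge0}(S'_m-\eps m),\qquad W_m=T_m+\max\Big(W_0,\max_{0\le j\le m}(-T_j)\Big).
\end{equation}
If two variables have the same law and their difference is integrable, the difference has mean zero, as truncating both shows. In particular,
\begin{equation}\label{idle}
W_m-W_0-T_m\ge0,\qquad \E[W_m-W_0-T_m]=m\eps .
\end{equation}

We use two standard inequalities for mixing sequences. The first is Davydov's \cite{da}: if $F$ is $\F_0$-measurable, $G$ is $\G_m$-measurable and $1/s+1/t<1$, then
\begin{equation}\label{dav}
|\E[FG]-\E[F]\E[G]|\le C\alpha(m)^{1-1/s-1/t}\|F\|_s\|G\|_t .
\end{equation}
The second is the maximal inequality of Rio \cite[Theorem 6.3]{rio}, which under \eqref{A} gives
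\begin{equation}\label{max}
\E\max_{k\le m}|S_k|^3+\E\max_{k\le m}|S'_k|^3\le Cm^{3/2}.
\end{equation}
Applying \eqref{max} and Markov's inequality on dyadic ranges of $k$, we obtain
\begin{equation}\label{tail}
\P(W>x)\le C(\eps x)^{-3/2},\qquad \P\Big(\sup_{k>m}(S'_k-\eps k)>0\Big)\le C(\eps^2m)^{-3/2}.
\end{equation}

The following lemma bounds the chance that $W_0$ lies in an interval chosen by the future. Let
\[
D=r^{-1}\sup_x\P(x\le W\le x+r),\qquad \Gamma=\sum_{-2j_0n<k\le0}|U_k|,\qquad j_0=\lceil30/\delta\rceil,
\]
and note that $\|\Gamma\|_p\le Cn$.

\begin{lemma}\label{dec}
If $\zeta\ge0$, $\Lambda\ge0$ and $Y$ are $\G_1$-measurable, then
\[
\E[\zeta;\,|W_0-Y|\le\Lambda]\le CD\,\E[\zeta(r+\Lambda+\Gamma)]+C\eps^{10}\|\zeta\|_{3/2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\zeta$ is an indicator. For odd $i<2j_0$, call the block $(-in,-(i-1)n]$ small if the sum of $|U_k|$ over it is at most $n^2$. Each block fails to be small with probability at most $C/n$, and the blocks are $n$ apart. So the probability that none is small is at most $(C/n)^{j_0}+j_0\alpha(n)\le C\eps^{30}$.

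By \eqref{lind}, $W_0=\Phi_i(W_{-(i-1)n})$, where $\Phi_i(w)=\max(w,b_i)+c_i$, the pair $(b_i,c_i)$ is $\G_{1-(i-1)n}$-measurable, and $0\le b_i\le\Gamma$. If block $i$ is small and $|W_0-Y|\le\Lambda$, then $W_{-in}$ belongs to
\[
J_i=\{w\ge0:|\Phi_i(w)-Y|\le\Lambda+r\}.
\]
This is a $\G_{1-(i-1)n}$-measurable interval of length at most $2\Lambda+2r+\Gamma$. Cover $[0,\eps^{-21}]$ by consecutive intervals $Q$ of length $r$. By \eqref{tail} and the definition of $\alpha$,
\begin{align*}
\E[\zeta;\,W_{-in}\in J_i]&\le C\eps^{30}+\sum_Q\big(\P(W\in Q)\,\E[\zeta;\,Q\cap J_i\ne\emptyset]+\alpha(n)\big)\\
&\le CD\,\E[\zeta(r+\Lambda+\Gamma)]+C\eps^{30}.
\end{align*}
Summing over $i$ proves the bound for indicators, with error $C\eps^{30}$. In general, apply this to $\one(\zeta>t)$, integrate over $t$, and use $\int_0^\infty\min(\eps^{30},\P(\zeta>t))\dd t\le3\eps^{10}\|\zeta\|_{3/2}$.
\end{proof}

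\section{Stein's method for exponential approximation}\label{sec3}

Let $\xi$ be independent of the input, with a fixed smooth even density supported in $[-1,1]$. Define
\[
u(x)=\P(W+r\xi>x),\qquad v(x)=\E(W+r\xi-x)^+=\int_x^\infty u(y)\dd y,\qquad\lambda=\kappa/6 .
\]
Exponential laws are the fixed points of the equilibrium transform \cite{pr}; that is, their tails are proportional to their integrated tails. Our aim is to show that $u$ is nearly proportional to $v$.

\subsection{Comparison of generators}

In place of a generator we use the expected change at step $n+1$ given $\F_0$. A truncation is needed in its cubic term. Let $\bar X_k$ be $X_k\one(|X_k|\le r)$ minus its mean, and define $\bar S_m,\bar\sigma^2,\bar\kappa$ from this sequence. Put
\[
H_2=\frac{S_{n+1}^2-S_n^2}{2}-1,\qquad
H_3=\frac{\bar S_{n+1}^3-\bar S_n^3}{6}-\frac{\bar\sigma^2}{2}\bar S_n-\frac{\bar\kappa}{6}.
\]

\begin{lemma}\label{poly}
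We have $\E[S_m^2]=2m+O(1)$, $|\kappa|\le C$ and $|\bar\sigma^2-2|+|\bar\kappa-\kappa|\le Cn^{-10}$. If $\zeta$ is $\F_0$-measurable and $|\zeta|\le1$, then $|\E[\zeta H_2]|+|\E[\zeta H_3]|\le C\eps^{10}$.
\end{lemma}

\begin{proof}
Let $s=3+\gamma/2$ and $b=a\gamma/7$, and note that $1-3/s\ge\gamma/7$. Consider a joint cumulant of at most three functions of single coordinates $X_i$, possibly together with $\zeta$, which we place at time $0$. Suppose a time gap of length $m$ splits the variables into two groups, with $\zeta$ in the earlier one. Factorising every mixed moment across the gap turns the cumulant into zero. By \eqref{dav}, the cumulant is therefore at most $Cm^{-b}$ times the product of the $L^s$ norms of the coordinate functions. There is always a gap of at least a third of the diameter of the set of times. The first three claims follow by summation and multilinearity, since $\|X_0-\bar X_0\|_s\le Cr^{-\gamma/7}=Cn^{-10}$.

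Let $c_j(m)$ be the joint cumulant of $\zeta$ and $j$ copies of $S_m$. Then $\E[\zeta S_m]=c_1(m)$ and
\[
\E[\zeta S_m^2]=c_2(m)+\E[\zeta]\E[S_m^2],\qquad
\E[\zeta S_m^3]=c_3(m)+3c_1(m)\E[S_m^2]+\E[\zeta]\E[S_m^3].
\]
When $m$ goes from $n$ to $n+1$, the cumulant bound shows that $c_j(m)$, $\E[S_m^2]$ and $\E[S_m^3]$ change by $0$, $\sigma^2$ and $\kappa$ respectively, each up to $O(n^{2-b})$. The same holds for the truncated sequence, with $\bar\sigma^2$ and $\bar\kappa$. Substituting gives the last claim, as $n^{3-b}\le\eps^{10}$.
\end{proof}

\begin{proposition}\label{gen}
Let $e(x)=\lambda v''(x)-v'(x)-\eps v(x)$. For $x\ge-r$,
\[
|e(x)|\le C\big(Dn^{-6}+\eps n^{-5}+\eps nr\one(x<2r)\big).
\]
\end{proposition}

\begin{proof}
Let $f(w)=\frac12\E[((w+r\xi-x)^+)^2]$. This function vanishes for $w\le x-r$, and $0\le f'(w)\le w^++2r$ and $0\le f''\le1$. Its third and fourth derivatives are supported in $[x-r,x+r]$ and are bounded by $C/r$ and $C/r^2$. Also
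\[
e(x)=\E[\lambda f'''(W)+f''(W)-\eps f'(W)].
\]
Define $s$ by $1/s=2/3+\gamma/24$. Then $\|W\|_s\le C/\eps$ by \eqref{tail}, and $1-1/s-1/p\ge\gamma/24$. By H\"older's inequality $f(W_{n+1})-f(W_n)$ is integrable, so it has mean zero. Hence
\begin{equation}\label{stat}
-e(x)=\E[f(W_{n+1})+\eps f'(W_{n+1})-f(W_n)-f''(W_n)-\lambda f'''(W_0)].
\end{equation}

We first replace $W_m$ in \eqref{stat} by $W_0+T_m$, for $m=n,n+1$. Let $A=\sum_{k=1}^{n+1}(|X_k|+1)$, so that $\|A\|_p\le Cn$. The two variables differ only if $W_0\le A$, and then both lie in $[-A,A]$. On $\{A\le r\}$ the replacement costs nothing if $x\ge2r$, and by \eqref{idle} it costs at most $Cr\cdot n\eps$ otherwise. On $\{A>r\}$, Lemma \ref{dec} bounds the cost by
\[
C\E[A^2;\,A>r,\,W_0\le A]\le CDr^{-\gamma}\E(A+\Gamma)^p+C\eps^{9}\le CDn^{-66}+C\eps^9 .
\]
Next put $Y=W_0-n\eps$. Then $W_0+T_n=Y+S_n$, and
\[
(f+\eps f')(W_0+T_{n+1})=f(Y+S_{n+1})+O(\eps^2),\qquad f'''(W_0)=f'''(Y)+O(\eps n/r^2).
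\]
It remains to bound the mean of
\[
\Delta=f(Y+S_{n+1})-f(Y+S_n)-f''(Y+S_n)-\lambda f'''(Y).
\]
Write $\Delta=f'(Y)X_{n+1}+f''(Y)H_2+f'''(Y)H_3+R$. By \eqref{dav}, the first term has mean $O(\eps^{-1}\alpha(n)^{\gamma/24})$. By Lemma \ref{poly}, the next two have mean $O(\eps^{10})$.

If $|W_0-x|>r+2A$, then $f$ is a polynomial of degree at most two on $[Y-A,Y+A]$, and $R=0$. On $\{A\le r\}$ we have $|\bar X_k-X_k|\le Cr^{-2}$ for $1\le k\le n+1$, so Lemma \ref{poly} gives
\[
H_3=\tfrac16(S_{n+1}^3-S_n^3)-S_n-\lambda+O(n^{-10}A^2).
\]
On this event we expand $\Delta$ about $Y$ to third order. On $\{A>r\}$ we use only $|f''|\le1$, $|f'''|\le C/r$ and $|H_3|\le C\min(A,nr)^3$. The outcome is $|R|\le C\zeta$, where
\[
\zeta=(A^4r^{-2}+n^{-10}A^2r^{-1})\one(A\le r)+nA^2\one(A>r).
\]
On $\{A\le r\}$ we have $A^4/r\le r^{-\gamma}A^p$ and $A^4/r^2\le r^{-\gamma}A^{p-1}$, while on $\{A>r\}$ we have $A^2\le r^{-\gamma}A^{p-1}$. Therefore $\zeta(r+A+\Gamma)\le Cn^{-10}(A+\Gamma)^p$. Since $\E(A+\Gamma)^p\le Cn^4$ and $\|\zeta\|_{3/2}\le Cn^3$, Lemma \ref{dec} yields $\E|R|\le CDn^{-6}+C\eps^9$.
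\end{proof}

\subsection{The equilibrium equation}

Let $\theta=\eps-\lambda\eps^2+O(\eps^3)$ be the small root of $\theta+\lambda\theta^2=\eps$.

\begin{proposition}\label{equi}
We have $D\le Cn\eps$. There is a number $\beta_\eps=O(nr)$ such that, with $B=1-\eps\beta_\eps$,
\begin{equation}\label{bulk}
u(x)=B\ee^{-\theta x}+O(\eps n^{-5}),\qquad v(x)=B\theta^{-1}\ee^{-\theta x}+O(n^{-5})\qquad(x\ge3r).
\end{equation}
Furthermore,
\begin{align}
\P(W\le x)&=\eps x+O(\eps r^2+\eps^2x^2)\qquad(x\ge0),\label{crude}\\
\E[W]&=\eps^{-1}+\lambda-\beta_\eps+O(\eps r^3).\label{mean}
\end{align}
\end{proposition}

\begin{proof}
We have $u=\eps v-\lambda v''+e$, and $0\le v''\le CD$ because $v''$ is the density of $W+r\xi$. For $x\ge-r$, Proposition \ref{gen} gives
\[
\P(x+r\le W\le x+2r)\le u(x)-u(x+3r)\le C(\eps nr+D).
\]
Thus $rD\le C(\eps nr+D)$. As $r$ is large, $D\le Cn\eps$, and so $|e(x)|\le C\eps n^{-5}$ for $x\ge2r$.

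Put $z=\theta v-u$ and $q=1+\lambda\theta\ge1/2$. Then $\lambda z'-qz=e$, and $|z|\le C$ on $[2r,\infty)$ since $\E[W]\le C/\eps$. Solve this equation backwards from infinity if $\lambda>0$, and forwards from $2r$ if $\lambda<0$. In both cases, and trivially if $\lambda=0$,
\[
|\theta v(x)-u(x)|\le2\sup_{y\ge2r}|e(y)|+C\ee^{-cr}\le C\eps n^{-5}\qquad(x\ge3r).
\]
This is the approximate equilibrium equation. Integrating $v'+\theta v=z$ from $3r$ gives \eqref{bulk}, with $B=\theta v(3r)\ee^{3r\theta}$. Since $0\le1-u(3r)\le\P(W\le4r)\le C\eps nr$, we have $\beta_\eps=O(nr)$.

For $x\ge4r$, \eqref{crude} follows from $u(x+r)\le\P(W>x)\le u(x-r)$. For $x<4r$ it follows from the bound on $D$. Finally,
\[
\E[W]=v(-r)-r=v(3r)+3r+O(\eps nr^2)=B/\theta+O(\eps r^3),
\]
and $1/\theta=1/\eps+\lambda+O(\eps)$, which gives \eqref{mean}.
\end{proof}

From now on Lemma \ref{dec} is used with $D\le Cn\eps$.

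\section{Approximation of the waiting time distribution away from the origin}\label{sec4}

Removing $r\xi$ from \eqref{bulk} by monotonicity would cost $\eps r$. To do better we must show that the law of $W$ does not oscillate on scales between $1$ and $r$. Call $\tau>0$ \emph{admissible} if there is a constant $C_\tau>0$ such that
\[
\alpha_t(\lceil C_\tau/t^2\rceil)\le2^{-10}\qquad(0<|t|\le\tau).
\]
Below, $C_\tau$ also denotes constants that depend on $p$, $K$, $\tau$ and this one.

\begin{lemma}\label{adm}
There is an admissible $\tau_0$ for which $\tau_0$ and $C_{\tau_0}$ depend only on $p$ and $K$. If the input is non-lattice, every $\tau$ is admissible.
\end{lemma}

\begin{proof}
Let $k=\lfloor c/t^2\rfloor$. By Taylor's theorem, Lemma \ref{poly} and \eqref{max},
\[
|\E\ee^{\ii tS_k}|\le1-c+Cc^{3/2}+Ct^2\le1-c/2
\]
if $c$ and then $|t|$ are small enough. Divide $m=Jk+(J+1)q$ customers into $J$ blocks of length $k$, with gaps of length $q$ between them and at both ends. Deleting the gaps from $S_m$ and factorising by \eqref{dav} gives
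\[
\alpha_t(m)\le(1-c/2)^J+CJ\alpha(q)+CJq|t|.
\]
Choose $J$, then $q$, then $\tau_0$. Since $\alpha_t(m)$ is non-increasing in $m$, this proves the first claim. As $\alpha_t(m)$ is also continuous in $t$, the second claim follows from Dini's theorem on $\tau_0\le|t|\le\tau$.
\end{proof}

Strong mixing does not let us multiply these bounds to get fast decay of the characteristic function at a fixed $t$. A time average, however, can be handled by doubling, much as variances of $\rho$-mixing sums are handled by Ibragimov \cite{ib}.

\begin{lemma}\label{osc}
If $\tau$ is admissible, $0<|t|\le\tau$ and $N$ is a power of two, then
\[
s_N:=\bigg\|\sum_{k=1}^N\ee^{\ii tT_k}\bigg\|_2\le C_\tau|t|^{-1}N^{3/5}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil C_\tau/t^2\rceil$ be as in the definition of admissibility, write $s=s_N$, and put
\[
F=\sum_{k=1}^N\ee^{\ii t(T_k-T_N)},\qquad G=\sum_{k=N+m+1}^{2N+m}\ee^{\ii t(T_k-T_{N+m})},\qquad \chi=\ee^{\ii t(T_{N+m}-T_N)}.
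\]
Then $\|F\|_2=\|G\|_2=s$ and $s_{2N}\le\|F+\chi G\|_2+2m$. Projecting $F$ and $G$ onto the disc of radius $8s$, and using the definition of $\alpha_t(m)$, we get
\[
|\E[\bar F\chi G]|\le2^{-10}(8s)^2+\E[(|F|-8s)^+|G|]+\E[|F|(|G|-8s)^+].
\]
Let $q=\lceil\sqrt N\rceil$. Deleting the first $q$ terms of $G$ changes $|G|$ by at most $q$, and the new modulus is $\G_{N+q}$-measurable. Also $|F|,|G|\le N$, and $(|F|-8s)^+$ and $(|G|-8s)^+$ have mean at most $s/32$, because $(y-b)^+\le y^2/(4b)$. By \eqref{dav}, each of the last two expectations is at most $s^2/32+Cqs+CN^2\alpha(q)$. Since $N^2\alpha(q)\le C$,
\[
\|F+\chi G\|_2^2\le\tfrac94s^2+Cs\sqrt N+C,\qquad\text{so}\qquad s_{2N}\le\tfrac32s_N+C\sqrt N+2m.
\]
For $N\le m$ we have $s_N\le N\le m^{2/5}N^{3/5}$. As $3/2<2^{3/5}$, induction gives $s_N\le Cm^{2/5}N^{3/5}$ for all powers of two. Finally $m^{2/5}\le C_\tau/|t|$.
\end{proof}

\begin{proposition}\label{unsm}
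Let $\tau$ be admissible, and let $\eps$ be small enough in terms of $p$, $K$ and $\tau$. For $x\ge2r^{42}$,
\[
|\P(W>x)-B\ee^{-\theta x}|\le C\tau^{-1}\eps\ee^{-\theta x}+C_\tau\eps n^{-5},
\]
where $C$ does not depend on $\tau$.
\end{proposition}

\begin{proof}
Fix an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\omega$ be independent of everything else, with $\tau\omega$ having this density. Then $\P(|\omega|\ge r)\le C_\tau\eps^{10}$. Define
\[
\psi(w)=\P(w+\omega>0)-\P(w+\omega+r\xi>0).
\]
We have $|\psi|\le1$, and $|\psi(w)|\le C_\tau\eps^{10}$ for $|w|\ge2r$. The Fourier transform of $\psi$ is supported in $[-\tau,\tau]$, with modulus at most $|1-\E\ee^{\ii tr\xi}|/|t|\le r^2|t|$. We claim that
\begin{equation}\label{claim}
|\E\psi(W-x)|\le C_\tau\eps n/r\qquad(x\ge r^{42}).
\end{equation}

Choose a power of two $N\in[r^{40},2r^{40})$, and set
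\[
\ell(y)=\frac1N\sum_{k=1}^N\psi(y+T_k),\qquad T^*=\max_{k\le N}|T_k|,\qquad L=r^2\sqrt N.
\]
By \eqref{max}, $\|T^*\|_2\le C\sqrt N$. By stationarity, $\E\psi(W-x)=N^{-1}\sum_{k=1}^N\E\psi(W_k-x)$. The variables $W_k$ and $W_0+T_k$ differ only if $W_0\le T^*$, and then both are at most $2T^*$. Hence, by Lemma \ref{dec} and the Cauchy--Schwarz inequality,
\begin{align*}
|\E\psi(W-x)-\E\ell(W_0-x)|&\le2\P(T^*>x/3,\,W_0\le T^*)+C_\tau\eps^{10}\\
&\le C\eps nN/x+C_\tau\eps^{10}\le C_\tau\eps n/r.
\end{align*}
In the same way,
\begin{align*}
\E[|\ell(W_0-x)|;\,|W_0-x|>2L]&\le\max_{k\le N}\P(|T_k|>L,\,|W_0+T_k-x|\le2r)+C_\tau\eps^{10}\\
&\le C\eps nr\sqrt N/L+C_\tau\eps^{10}\le C_\tau\eps n/r.
\end{align*}
For the remaining part, let $\ell_j$ be the supremum of $|\ell|$ on $[j,j+1]$. Plancherel's identity and Lemma \ref{osc} give
\[
\sum_{j\in\mathbb Z}\E[\ell_j^2]\le2\,\E\int_{\mathbb R}(\ell^2+(\ell')^2)\dd y\le C_\tau r^4N^{-4/5}.
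\]
Each $\ell_j$ is $\G_1$-measurable and at most $1$. So Lemma \ref{dec} yields
\begin{align*}
\E[|\ell(W_0-x)|;\,|W_0-x|\le2L]&\le\sum_{|j|\le2L+1}\E[\ell_j;\,|W_0-x-j|\le1]\\
&\le C\eps nr\sum_{|j|\le2L+1}\|\ell_j\|_2\le C_\tau\eps nr^3L^{1/2}N^{-2/5}.
\end{align*}
Since $r^3L^{1/2}N^{-2/5}=r^4N^{-3/20}\le r^{-2}$, this proves \eqref{claim}.

Now $\P(W+\omega>x)=\E u(x-\omega)+\E\psi(W-x)$. By symmetry, $\E[\ee^{\theta\omega};|\omega|\le r]$ is within $C_\tau\eps^2$ of $1$. Thus \eqref{bulk} and \eqref{claim} imply
\begin{equation}\label{omega}
|\P(W+\omega>x)-B\ee^{-\theta x}|\le C_\tau\eps n^{-5}\qquad(x\ge r^{42}).
\end{equation}
Let $h_0=2\E|\omega|=C/\tau$, so that $\P(|\omega|\le h_0)\ge1/2$. For $x\ge2r^{42}$ and $0\le h\le r$, \eqref{omega} gives
\[
\P(|W-x|\le h)\le2\P(|W+\omega-x|\le h+h_0)\le C\eps(h+h_0)\ee^{-\theta x}+C_\tau\eps n^{-5}.
\]
Since $|\P(W>x)-\P(W+\omega>x)|\le\P(|W-x|\le|\omega|)$, conditioning on $\omega$ completes the proof.
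\end{proof}

\section{Approximation of the waiting time distribution near the origin}\label{sec5}

We now keep $(X_k)$ fixed and vary $\eps$. For real $x$ let
\[
V_\eps(x)=\eps^{-1}\P\Big(\sup_{k\ge1}(S'_k-\eps k)\le x\Big)=\eps^{-1}\P(W_{0}+U_1\le x).
\]
For $x\ge0$ this equals $\eps^{-1}\P(W\le x)$. We compare different loads through a function $h$ that does not involve the drift. Functions of this form are used to construct harmonic functions of killed walks by Denisov and Wachtel \cite{dw} and, for Markov walks, by Grama, Lauvergnat and Le Page \cite{gll}.

\begin{lemma}\label{transfer}
For $0<\eps'\le\eps$ and $x\le\eps^{-1/20}$,
\begin{equation}\label{tr}
V_\eps(x-7\sqrt\eps)-C\eps^{1/20}\le V_{\eps'}(x)\le V_\eps(x+7\sqrt\eps)+C\eps^{1/20}.
\end{equation}
\end{lemma}

\begin{proof}
First take $\eps'\in[\eps/2,\eps]$, and let $(W_k)$ be the queue with drift $-\eps'$. Its parameters $n$ and $r$ are within constant factors of those for $\eps$. Set
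\[
m=\lceil\eps^{-1/2}\rceil,\qquad M=\max_{1\le k\le m}S'_k,\qquad h(y)=\E[y-S'_m;\,M\le y],
\]
and let $P(y)=\P(M\le y,\,W_{-m}\le y-S'_m)$. Splitting the supremum at $k=m$, and using $\eps'm\le2\sqrt\eps$, gives
\begin{equation}\label{sand}
P(x)\le\eps'V_{\eps'}(x)\le P(x+2\sqrt\eps).
\end{equation}
We show that
\begin{equation}\label{Ph}
P(y)/\eps'=h(y)+O(\eps^{1/20})\qquad(y\le3\eps^{-1/20}).
\end{equation}
Let $E=\{M\le y\}$ and $\eps_1=\eps^{1/5}$. On $E$, either $\sup_{k\ge0}(S'_k-\eps_1k)\le y^+$ or $\sup_{k>m}(S'_k-\eps_1k)>0$. So \eqref{crude} and \eqref{tail}, applied at $\eps_1$, give
\[
\P(E)\le C\eps_1(y^++r^2)+C(\eps_1^2m)^{-3/2}\le C\eps^{3/20}.
\]
Put $Y=y-S'_m$. Then $Y\ge0$ on $E$, and $\E[Y^2;E]\le Cm$. The events $\{W_{-m}\le Y\}$ and $\{W_{-m-n}\le\lfloor Y\rfloor\}$ can differ only if
\[
|W_{-m-n}-Y|\le1+\sum_{-m-n<k\le-m}|U_k|.
\]
By Lemma \ref{dec}, shifted in time, exchanging them in $P(y)$ costs at most $C\eps nr\P(E)^{1/2}+C\eps^{10}$. Next sum over the values of $\lfloor Y\rfloor$ up to $\eps^{-10}$, factorise each term at cost $\alpha(n)$, and apply \eqref{crude}. Larger values of $Y$ are covered by Chebyshev's inequality. This gives
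\[
P(y)=\eps'\E[Y;E]+O\big(\eps r^2\P(E)^{1/2}+\eps^2m+\eps^{10}\big),
\]
which proves \eqref{Ph}.

The function $h$ is the same for all $\eps'\in[\eps/2,\eps]$, including $\eps$ itself. Hence \eqref{sand} and \eqref{Ph} give \eqref{tr} for such $\eps'$, with $2$ in place of $7$, for all $x\le2\eps^{-1/20}$. For smaller $\eps'$, apply this along $\eps,\eps/2,\eps/4,\dots$. The shifts add up to less than $7\sqrt\eps$, and the errors form a geometric series.
\end{proof}

\begin{lemma}\label{betalem}
There is a number $\beta$ with $|\beta|\le C$ and $|\beta_\eps-\beta|\le C\eps^{5\delta}$.
\end{lemma}

\begin{proof}
As $\xi$ is symmetric, $|v(x)-\E(W-x)^+|\le r\P(|W-x|\le r)\le C\eps r^3$. So the integrals of $u(y)$ and $\P(W>y)$ over $[x,2x]$ differ by $O(\eps r^3)$. By \eqref{bulk},
\begin{equation}\label{avg}
\frac1x\int_x^{2x}(V_\eps(y)-y)\dd y=\beta_\eps+O(n^{-5})\qquad(r^4\le x\le\eps^{-1/4}).
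\end{equation}
Take $x=\eps^{-1/40}$ and integrate \eqref{tr} over $[x,2x]$. Since $V_\eps(2x+1)\le Cx$ by \eqref{crude}, the shifts change the average by $O(\sqrt\eps)$. Therefore
\begin{equation}\label{avg2}
\frac1x\int_x^{2x}(V_{\eps'}(y)-y)\dd y=\beta_\eps+O(\eps^{5\delta})\qquad(0<\eps'\le\eps,\ x=\eps^{-1/40}).
\end{equation}
If $\eps'\ge\eps/2$, then \eqref{avg} also applies at $\eps'$, so $|\beta_{\eps'}-\beta_\eps|\le C\eps^{5\delta}$. Summing over dyadic scales gives the limit and the rate. The bound on $\beta$ follows from $\beta_\eps=O(nr)$ at one fixed small $\eps$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
For small $\eps$ we have $2r^{42}\le\eps^{-1/40}-1$. Proposition \ref{unsm} with $\tau=\tau_0$, together with Lemma \ref{betalem}, gives
\begin{equation}\label{final}
|\P(W>x)-\ee^{-\eps x}|\le C\eps(\ee^{-\eps x/2}+n^{-5})
\end{equation}
for $x\ge\eps^{-1/40}-1$.

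Now let $x_0\le x\le\eps^{-1/40}$, where $x_0$ is a large constant, and put $\eps_*=x^{-40}\ge\eps$. The bound \eqref{final} applies at $\eps_*$ to the levels $x\pm1$, and shows that $V_{\eps_*}(x\pm1)=x+O(1)$. By Lemma \ref{transfer},
\[
V_{\eps_*}(x-1)-C\le V_\eps(x)\le V_{\eps_*}(x+1)+C.
\]
Using monotonicity for $x<x_0$, we conclude that
\begin{equation}\label{layer}
|V_\eps(x)-x|\le C\qquad(0\le x\le\eps^{-1/40}).
\end{equation}
Thus \eqref{final} holds for all $x\ge0$, which proves the upper bound in \eqref{mainK}.

The integral of the right side of \eqref{final} over $[0,n/\eps]$ is at most $C$. By Jensen's inequality and \eqref{bulk},
\[
\int_{n/\eps}^\infty\big(\P(W>x)+\ee^{-\eps x}\big)\dd x\le v(n/\eps)+\eps^{-1}\ee^{-n}\le C.
\]
Adding these bounds and multiplying by $\eps$ gives \eqref{mainW}.

It remains to bound $\P(W=0)=\eps V_\eps(0)$ from below, since this atom is clearly at most the Kolmogorov distance. The idle time $I=(W_0+U_1)^-$ has mean $\eps$ by \eqref{idle}. By Lemma \ref{dec},
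\[
\E[I;\,I>r]\le\E\big[|U_1|;\,|U_1|>r,\,W_0\le|U_1|\big]\le C\eps n^2/r\le\eps/4.
\]
Hence $\int_{-r}^0V_\eps(x)\dd x=\E[\min(I,r)]/\eps\ge3/4$. As $V_\eps$ is non-decreasing and $V_\eps(0)\le C$, it follows that $V_\eps(-7\sqrt\eps)\ge1/(2r)$. Lemma \ref{transfer} now gives
\[
V_{\eps'}(0)\ge\frac1{2r}-C\eps^{1/20}\ge\frac1{4r}\qquad(0<\eps'\le\eps).
\]
Fixing $\eps=\eps_0$ here completes the proof. \hfill$\Box$

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{thm2}.}
The statements are invariant under a change of time unit, so we keep $\sigma^2=2$, for which $\kappa/(3\sigma^2)=\lambda$. Let $V=\limsup_{\eps\to0}V_\eps$. By \eqref{layer}, $|V(x)-x|\le C$. By \eqref{tr}, $V(x')\le\liminf_{\eps\to0}V_\eps(x)$ whenever $x'<x$, which gives convergence at continuity points. Letting $\eps'\to0$ and then $\eps\to0$ in \eqref{avg2} shows that the limit \eqref{beta} exists and equals the number in Lemma \ref{betalem}. This proves (i). Part (ii) follows from \eqref{mean} and Lemma \ref{betalem}.

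For (iii), take $x=y/\eps$ in Proposition \ref{unsm}. We have
\[
B\ee^{-\theta x}=\ee^{-y}\big(1+\eps(\lambda y-\beta)\big)+o(\eps),
\]
and $\P(W>x)$ differs from this by at most $C\eps/\tau+o(\eps)$. By Lemma \ref{adm}, $\tau$ can be taken arbitrarily large. \hfill$\Box$

\section{Queues for which the approximation is slower}\label{sec6}

\noindent{\bf Proof of Theorem \ref{thm3}.}
We build the input from IID cycles. A cycle of type $(L,H)$ consists of $L$ consecutive customers with $X_k=H$. For $l\ge1$, the type is $(l,t_l)$ with probability $q_l$, where $\sum_lq_l=1/2$. With probability $1/2$ it is $(1,-h)$, where $h>0$ is chosen so that $\E[LH]=0$. Let $(X_k)$ be the stationary version of this regenerative sequence.

In case (i), take $t_l=2^l$ and $q_l$ proportional to $8^{-l}l^{-3}$. In case (ii) we may increase $a$ so that $a>2$ and $a(1-2/p)>1$. Choose $b$ with $a<b<2p/(p-3)$, and take $t_l=l^{(b-2)/3}$ and $q_l$ proportional to $l^{-b-2}$. In both cases
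\[
\E|X_0|^p=\frac{\E[L|H|^p]}{\E[L]}<\infty,\qquad \E[L^2(1+H^2)]<\infty,\qquad \E[(LH)^3]=+\infty.
\]
The input is a function of an aperiodic countable Markov chain, which records the type of the current cycle and the position within it. For such a renewal chain, $\alpha(m)=O(m^{-a})$ when $\E[L^{a+1}]<\infty$, as in case (ii), and $\alpha(m)$ decays geometrically when $L$ has an exponential moment, as in case (i); see \cite{bo} and \cite[Chapter VII]{as03}. The series defining $\sigma^2$ converges absolutely by \eqref{dav}, and the regenerative variance formula gives $\sigma^2=\E[(LH)^2]/\E[L]$.

Let $W^\circ$ be the waiting time at the end of the last cycle before the one containing customer $0$. For $\eps<1$,
\[
\E|W_0-W^\circ|\le\E[L^2(|H|+1)]/\E[L]<\infty.
\]
Increments have constant sign within a cycle. So $W^\circ$ is stationary for Lindley's recursion with IID increments $\Xi=L(H-\eps)$. The idle time $I^\circ$ of this recursion is at most $h+1$ and has mean $\eps\E[L]$. Consequently
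\[
\E[\ee^{-\eps W^\circ}]\big(\E[\ee^{-\eps\Xi}]-1\big)=\E[\ee^{\eps I^\circ}]-1=\eps^2\E[L](1+O(\eps)).
\]
Define $R(\eps)=\eps^{-3}\E[1-\eps\Xi+\eps^2\Xi^2/2-\ee^{-\eps\Xi}]/\E[L]$. As $\Xi$ is bounded below, Fatou's lemma gives $R(\eps)\to\infty$, and dominated convergence gives $\eps R(\eps)\to0$. Since $\E[\Xi^2]=\sigma^2\E[L]+O(\eps)$, we obtain
\[
\E[\ee^{-\sigma^2\widetilde W/2}]=\E[\ee^{-\eps W^\circ}]+O(\eps)=\frac1{1+\sigma^2/2-\eps R(\eps)}+O(\eps).
\]
On the other hand $\E[\ee^{-\sigma^2Z/2}]=1/(1+\sigma^2/2)$. The difference, divided by $\eps$, tends to infinity. The test function $y\mapsto\ee^{-\sigma^2y/2}$ is Lipschitz and has total variation one on $[0,\infty)$, so the claim follows for both metrics. \hfill$\Box$

\end{document}
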